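\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bp}{\mathbf p}
\newcommand{\bD}{\boldsymbol\Delta}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\Var}{Var}

\title{Current status linear regression without regularity conditions:\\
the minimax rate in profile total variation is $\sqrt{k/n}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the $k$-dimensional regression parameter of the current status linear regression model from $n$ independent observations. The error is independent of the covariates and the inspection time. Otherwise the error distribution and the design are arbitrary. The loss of a parameter value is the total variation distance from the true law to the closest law having that parameter value. We prove that for $n\ge\max(k,4)$ the minimax risk is $\sqrt{k/n}$, up to universal constants. As a consequence, for fixed $k$, one estimate is $\sqrt n$-consistent in the Euclidean norm whenever the true index has a density and the efficient Fisher information is positive in every direction. No smoothness, moment or support conditions are needed. A simpler estimate loses a factor $\sqrt{\log n}$, but satisfies an oracle inequality under misspecification and comes with finite sample confidence sets. Neither method estimates the error distribution. Both require a search that is exponential in $k$.
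\end{abstract}

\section{Introduction}

In many regression problems the response is never seen. One only learns whether an event took place before an inspection, or whether a valuation lies below an offered price. The current status linear regression model describes this situation. The response is $Y=\beta_0'X+\varepsilon$, the error $\varepsilon$ is independent of the covariate $X\in\R^k$ and the inspection time $T$, and one observes $(T,X,1_{\{Y\le T\}})$. The distribution function $F_0$ of $\varepsilon$ is unknown. Taking $T=0$ gives the binary choice model of econometrics.

A monotone function can in general only be estimated at the rate $n^{-1/3}$; see, e.g., \cite{Birge}. A basic question about the model is therefore when $\beta_0$ escapes this rate. Cosslett \cite{Cosslett} proved consistency of the maximum likelihood estimator, and cube root bounds for it and for the related least squares estimator are given in \cite{MVW,BDJ}. The kernel estimator of \cite{KS} and the penalized estimator of \cite{MVW} reach the rate $n^{-1/2}$ by exploiting smoothness of $F_0$.

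Smoothing can be left out of the method. Han's maximum rank correlation estimator \cite{Han} was shown to be asymptotically normal by Sherman \cite{Sherman}. Groeneboom and Hendrickx \cite{GH}, whose paper is our starting point, obtained a $\sqrt n$-consistent estimate from a score equation containing only the isotonic maximum likelihood estimator of $F_0$. Their method was extended to monotone single index models in \cite{BGH,BG}. Smoothness remains in the assumptions, however. In \cite{GH} the design has compact support, and the density of $T-\beta'X$ and several conditional expectations given $T-\beta'X$ are twice differentiable. The rate $\sqrt{k/n}$ for rank estimators in \cite{FHLZ} also rests on smoothness and nondegeneracy conditions. The recent analysis in \cite{MC} assumes a bounded conditional density for one covariate and a nondegenerate population rank correlation. The bounds of \cite{KKKS} allow any bounded design, but they concern prediction with a Lipschitz link and are of nonparametric order.

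It is not obvious that such conditions are only technical. Ritov and Bickel \cite{RB} gave semi-parametric models with positive information in which no $\sqrt n$-consistent estimate exists. We show that in the current status model monotonicity alone is enough. Since $\beta_0$ need not be identified under an arbitrary design, we measure the error of a value $\beta$ by the total variation distance $d(\beta)$ from the true law to the set of laws with regression parameter $\beta$. Our main result, Theorem \ref{th:main}, gives an estimate with
\[
\E\, d(\hat\beta_n)\le C\sqrt{k/n}
\]
for every design and every $F_0$, where $C$ is a universal constant. It also gives a matching lower bound for $k\le n$. If $T-\beta_0'X$ has a density and the efficient information is positive in every direction, then $d$ grows at least linearly near $\beta_0$. It follows that $\sqrt n(\hat\beta_n-\beta_0)=O_p(1)$ for fixed $k$ (Theorem \ref{th:euclid}).

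The proof has two ideas. The first is that the orderings of the sample induced by two parameter values can be compared by one linear statistic, which works for all $F_0$ at once. The size of the class of monotone functions then plays no role. A minimum distance argument in the manner of Yatracos \cite{Yatracos,DL} turns this into the rate $\sqrt{k\log n/n}$. The second idea removes the logarithm. We use rank correlations whose weights are adapted to the set of orderings still under consideration, and show that these statistics have the fluctuations of a $k$-dimensional family. The way in which the weights decay with rank distance, and the counting argument behind Lemma \ref{lem:dom}, are adapted from tests of sortedness \cite{EKKRV}.

Section \ref{sec:model} introduces the model and the loss. Section \ref{sec:cone} studies the sample version of the loss. The estimates and the main theorems are in Section \ref{sec:est}, followed by a discussion in Section \ref{sec:disc}. All remaining proofs are in Section \ref{sec:app}.

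\section{Model description}\label{sec:model}

Let $k\ge1$, and let $(Z_i,\Delta_i)$, $i=1,\dots,n$, be independent copies of $(Z,\Delta)$. Here $Z=(T,X)$ has an arbitrary distribution $G$ on $\R\times\R^k$, and $\Delta\in\{0,1\}$. For $z=(t,x)$ write
\[
u_\beta(z)=t-\beta'x,\qquad p(z)=\E(\Delta\mid Z=z).
\]
The current status linear regression model says that
\begin{equation}\label{model}
p(z)=F_0(u_{\beta_0}(z))
\end{equation}
for some $\beta_0\in\R^k$ and some distribution function $F_0$.

\begin{definition}[profile total variation distance]
For $\beta\in\R^k$ let
\begin{equation}\label{loss}
d(\beta)=\inf_F\int\bigl|p(z)-F(u_\beta(z))\bigr|\,dG(z),
\end{equation}
where $F$ ranges over the nondecreasing functions from $\R$ to $[0,1]$.
\end{definition}

The integral in \eqref{loss} is the total variation distance between the law of $(Z,\Delta)$ and the law with parameters $(\beta,F,G)$. Under \eqref{model}, $d$ vanishes at $\beta_0$ and at every observationally equivalent value. Note that $d$ is a distance, and not a squared distance or an excess risk. By Theorem \ref{th:euclid}, a rate for $d$ gives the same rate for the Euclidean error in nondegenerate models.

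Throughout, $c$ and $C$ denote positive universal constants whose values may change from line to line. They do not depend on $k$, $n$, $G$, $p$ or $F_0$. The Euclidean norm on $\R^k$ is $|\cdot|$. On $\R^n$ we use the normalized quantities
\[
\langle a,v\rangle=\frac1n\sum_{i=1}^n a_iv_i,\qquad
\|v\|_q=\Bigl(\frac1n\sum_{i=1}^n|v_i|^q\Bigr)^{1/q}.
\]
Finally, $\bD=(\Delta_i)_{i\le n}$ and $\bp=(p(Z_i))_{i\le n}$.

\section{Behavior of the distance to a monotone cone}\label{sec:cone}

A \emph{ranking} is a permutation $\sigma$ of $\{1,\dots,n\}$, where $\sigma(i)$ is the rank of observation $i$. Let $\sigma_\beta$ rank the values $u_\beta(Z_i)$ in increasing order, ties being ordered by the label $i$. The upper sets and the monotone cone of $\sigma$ are
\[
V^\sigma_r=\{i:\sigma(i)>r\},\quad 0\le r\le n,\qquad
M_\sigma=\{v\in\R^n: v_i\le v_j\text{ if }\sigma(i)<\sigma(j)\}.
\]
For $v\in\R^n$ and $S\subset\{1,\dots,n\}$ put
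\[
\dist(v,M_\sigma)=\min_{g\in M_\sigma}\|v-g\|_1,\qquad
\rho_\sigma(S)=\min_{0\le r\le n}|S\sd V_r^\sigma|.
\]
Part (i) of the next lemma is a known level set formula; see, e.g., \cite{BRY}. Part (ii) says that the distance to one monotone cone is a \emph{linear} function on any other monotone cone.

\begin{lemma}\label{lem:linear}
Let $\sigma$ and $\tau$ be rankings.
\begin{enumerate}
\item[(i)] For all $v\in\R^n$, $\dist(v,M_\sigma)=n^{-1}\int\rho_\sigma(\{i:v_i>\theta\})\,d\theta$.
\item[(ii)] There is a vector $a(\sigma,\tau)\in[-1,1]^n$ such that $\langle a(\sigma,\tau),v\rangle\le\dist(v,M_\sigma)$ for all $v\in\R^n$, with equality for all $v\in M_\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $n\|v-g\|_1=\int|\{v>\theta\}\sd\{g>\theta\}|\,d\theta$, and $\{g>\theta\}$ is an upper set of $\sigma$ if $g\in M_\sigma$. This gives ``$\ge$'' in (i). For the converse, let $V_\theta$ be an upper set closest to $\{v>\theta\}$. Take $g=\min v+\int_{\min v}^{\max v}1_{V_\theta}\,d\theta\in M_\sigma$ and use the triangle inequality.

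The function $\dist(\cdot,M_\sigma)$ is sublinear. By the Hahn--Banach theorem it has a linear minorant $\langle a,\cdot\rangle$ that touches it at the vector $(\tau(i))_{i\le n}=\sum_{r=0}^{n-1}1_{V_r^\tau}$. Since $\dist(v,M_\sigma)\le\|v\|_1$, we have $|a_i|\le1$. By (i), the distance of this sum to $M_\sigma$ is the sum of the distances of its terms. So equality also holds at each $1_{V_r^\tau}$. Every $v\in M_\tau$ is a constant plus a nonnegative combination of these indicators. Both sides are unchanged by adding a constant, and by (i) both are linear in the coefficients of the combination.
\end{proof}

\begin{definition}
A set $\Sigma$ of rankings has \emph{dimension at most $k$} if the sets $\{(i,j):i<j,\ \sigma(i)<\sigma(j)\}$, $\sigma\in\Sigma$, form a class of Vapnik--Chervonenkis (VC) dimension at most $k$.
\end{definition}

\begin{lemma}\label{lem:transfer}
The following statements hold for every $G$ and $p$.
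\begin{enumerate}
\item[(i)] The set $\{\sigma_\beta:\beta\in\R^k\}$ has dimension at most $k$ and at most $n^{2k}$ elements.
\item[(ii)] For $y>0$, with probability at least $1-e^{-y}$,
\[
\sup_{\beta\in\R^k}\bigl|\dist(\bp,M_{\sigma_\beta})-d(\beta)\bigr|\le C\sqrt{(k+y)/n}.
\]
\end{enumerate}
\end{lemma}

\section{$\sqrt n$-consistent estimation of the regression parameter}\label{sec:est}

\subsection{A simple estimate based on signs}

Fix vectors $a(\sigma,\tau)$ as in Lemma \ref{lem:linear}, and define
\begin{equation}\label{Dn}
D_n(\beta)=\max_{\gamma\in\R^k}\ \frac1n\sum_{i=1}^n a_i(\sigma_\beta,\sigma_\gamma)\,\Delta_i .
\end{equation}
This function takes finitely many values. Let $\tilde\beta_n$ be a minimizer.

The coefficients have a simple meaning. Fit the $\gamma$-ranks by a vector that is monotone in the $\beta$-order, using least absolute deviations. Then $a_i$ is the sign of the $i$th residual, whenever this residual is not zero. The simple score of \cite{GH} correlates the covariates with isotonic residuals of the responses. In \eqref{Dn} the responses are correlated with signs of isotonic residuals of a competing index. No monotone function is fitted to the responses.

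\begin{theorem}\label{th:simple}
Let $n\ge2$, and let $G$ and $p$ be arbitrary; \eqref{model} is not assumed. Put $d_*=\inf_\beta d(\beta)$ and $r_n=C\sqrt{(k\log n+y)/n}$, where $y>0$ and $C$ is a suitable universal constant. With probability at least $1-2e^{-y}$, all of the following hold.
\begin{enumerate}
\item[(i)] {\rm[Estimation of the loss]} $d(\beta)-2d_*-r_n\le D_n(\beta)\le d(\beta)+r_n$ for all $\beta\in\R^k$.
\item[(ii)] {\rm[Oracle inequality]} $d(\tilde\beta_n)\le3d_*+2r_n$.
\item[(iii)] {\rm[Confidence set]} If \eqref{model} holds, then
\[
\{\beta:d(\beta)=0\}\subset\{\beta:D_n(\beta)\le r_n\}\subset\{\beta:d(\beta)\le2r_n\}.
\]
\end{enumerate}
\end{theorem}

\subsection{A rate optimal estimate based on weighted rank correlations}

The logarithm in Theorem \ref{th:simple} comes from counting rankings. Without conditions on $G$, we have no continuity of $a(\sigma_\beta,\sigma_\gamma)$ in $(\beta,\gamma)$ that would allow chaining. We therefore turn to the statistics
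\begin{equation}\label{psi}
\psi(\sigma,\tau;v)=\frac1n\sum_{i\ne j}W^\sigma_{ij}\,(v_i-v_j)\,1_{\{\sigma(i)<\sigma(j),\ \tau(i)>\tau(j)\}},
\end{equation}
with symmetric weights $W_{ij}^\sigma\ge0$. A large value of $\psi(\sigma,\tau;\bD)$ is evidence for $\tau$ against $\sigma$. Constant weights would give a difference of two values of Han's criterion. The next result is the core of the paper.

\begin{proposition}\label{prop:key}
There is a universal constant $A$ with the following property. For every nonempty set $\Sigma$ of rankings of dimension at most $k$, there are weights $W^\sigma_{ij}$, $\sigma\in\Sigma$, constructed from $\Sigma$ alone, such that:
\begin{enumerate}
\item[(i)] {\rm[Signal]} Let $\tau\in\Sigma$, $v\in M_\tau\cap[0,1]^n$ and $R=\max_{\pi\in\Sigma}\dist(v,M_\pi)$. Then, for all $\sigma\in\Sigma$,
\[
\psi(\tau,\sigma;v)\le0,\qquad \psi(\sigma,\tau;v)\ge\frac{\dist(v,M_\sigma)^2}{A\,(R+1/n)}.
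\]
\item[(ii)] {\rm[Noise]} Let $\xi_1,\dots,\xi_n$ be independent and centered, each with values in an interval of length one. For $y>0$, with probability at least $1-e^{-y}$,
\[
\max_{\sigma,\tau\in\Sigma}|\psi(\sigma,\tau;\xi)|\le A\sqrt{(k+y)/n}.
\]
\end{enumerate}
\end{enumerate}
\end{proposition}

The weights are given in \eqref{W} below. If all candidates have loss at most $R$, the proposition lets us discard all but those with loss of order $(R\sqrt{k/n})^{1/2}+\sqrt{k/n}$. The estimate repeats this step on fresh observations.

Let $n\ge4$, and let $J$ be the smallest positive integer with $4^Jk\ge n$. Take disjoint batches of the sample of sizes $n_m=\lfloor n2^{-m}\rfloor\ge1$, $m=1,\dots,J$, and put
\[
\delta_m=\sqrt{k(1+2^m)/n_m}.
\]
Start from $\Theta_{J+1}=\R^k$. For $m=J,J-1,\dots,1$, form the rankings $\sigma_\beta$ and the response vector $\bD$ from batch $m$ only. Take the weights belonging to $\Sigma=\{\sigma_\beta:\beta\in\Theta_{m+1}\}$, and set
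\begin{equation}\label{elim}
\Theta_m=\Bigl\{\beta\in\Theta_{m+1}:\ \max_{\tau\in\Sigma}\psi(\sigma_\beta,\tau;\bD)\le A\delta_m\Bigr\}.
\end{equation}
If this set is empty, put $\Theta_m=\Theta_{m+1}$ instead. The estimate $\hat\beta_n$ is any point of $\Theta_1$. The sets $\Theta_m$ are unions of faces of the hyperplane arrangement determined by the data, so all choices can be made measurably.

\begin{theorem}\label{th:main}
Let $n\ge4$. There is a universal constant $C$ such that {\rm(i)} and {\rm(ii)} hold for every $G$, $\beta_0$ and $F_0$ in model \eqref{model}.
\begin{enumerate}
\item[(i)] {\rm[Deviation bound]} $\PP\bigl\{d(\hat\beta_n)>Cy\sqrt{k/n}\bigr\}\le3e^{-ky}$ for all $y\ge1$.
\item[(ii)] {\rm[Risk bound]} $\E\,d(\hat\beta_n)\le C\sqrt{k/n}$.
\item[(iii)] {\rm[Optimality]} If $k\le n$, there are $G$ and $F_0$ such that every estimate $\bar\beta_n$, even one that uses $G$ and $F_0$, satisfies $\sup_{\beta_0}\E\,d(\bar\beta_n)\ge\frac1{32}\sqrt{k/n}$.
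\end{enumerate}
\end{theorem}

Thus, in the worst case, not knowing $F_0$ and $G$ costs only a constant factor.

\begin{remark}\label{rem:Han}
The unweighted rank correlation does not have this property. Let $k=1$ and $\eta=n^{-1/4}$. Give mass $\frac12-\eta$ to each of the points $(t,x)=(0,\pm1)$, and mass $\eta$ to each of $(1,\pm1)$. Let $\beta_0=\frac14$, $F_0=\frac12$ on $[-\frac14,\frac34]$ and $F_0(\frac54)=1$. On $[-\frac14,\frac14]$, Han's criterion $\#\{(i,j):\Delta_i>\Delta_j,\ u_\beta(Z_i)>u_\beta(Z_j)\}$ depends only on the sign of $\beta$. Its value for $\beta>0$ minus its value for $\beta<0$ is
\[
\sum_{t=0,1}n_{t,-1}\,n_{t,1}\,(\bar\Delta_{t,-1}-\bar\Delta_{t,1}),
\]
where $n_{t,x}$ and $\bar\Delta_{t,x}$ are the count and the mean response at $(t,x)$. Divided by $n^{3/2}$, this converges in law to $N(\frac12,\frac1{16})$. So, with probability bounded away from zero, every maximizer over $[-\frac14,\frac14]$ is nonpositive and has loss at least $n^{-1/4}/2$.
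\end{remark}

\begin{remark}
The upper bounds only use that $\Delta$ takes values in $[0,1]$. They therefore also hold in the monotone single index model with responses in $[0,1]$.
\end{remark}

\subsubsection{Road map of the proof of Proposition \ref{prop:key}}

For the signal bound it suffices that $W_{ij}^\sigma$ is at least of order
\[
1\big/\bigl\{|\sigma(i)-\sigma(j)|+h(\sigma(i))\bigr\},
\]
where $h(r)$ measures how much the members of $\Sigma$ disagree, on average, at rank $r$. We first choose the average in such a way that \emph{every} member of $\Sigma$ moves most observations by a moderate multiple of $h$ (Lemma \ref{lem:move}). Most discordant pairs are then local. Haussler's packing bound, applied to local pairs, gives partitions of $\Sigma$ whose size is bounded independently of $n$ (Lemma \ref{lem:part}).

One difficulty remains. A few observations that move a long way can shift all other ranks by an amount of order $h$. So the displayed weights can vary substantially within a class of the partition. We therefore compute weights from a coarse approximation of $\sigma$, and add weights from finer approximations only for those observations that the previous approximation placed badly. The sum is large enough for the signal bound (Lemma \ref{lem:dom}). Its terms decrease geometrically in norm, which gives the noise bound.

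\subsection{Consequences for the Euclidean error}

Write $U=T-\beta_0'X$, and let $f_0$ be the derivative of $F_0$, which exists almost everywhere. We do not assume that $F_0$ is absolutely continuous. If $U$ has a density $g$, the efficient information in direction $e\in\R^k$ (see \cite{MVW,GH}) is given by the formula
\[
I(e)=\int_{\{f_0g>0\}}\frac{f_0(u)^2\,\Var(e'X\mid U=u)}{F_0(u)\{1-F_0(u)\}}\,g(u)\,du\in[0,\infty].
\]
The conditional variance is allowed to be infinite.

\begin{theorem}\label{th:euclid}
Assume model \eqref{model}.
\begin{enumerate}
\item[(i)] {\rm[Positive information suffices]} Let $k$, $G$, $\beta_0$ and $F_0$ be fixed. Suppose that $U$ has a density and that $I(e)>0$ for all $e\ne0$. Then there is a $c_0>0$ such that $d(\beta)\ge c_0\min(|\beta-\beta_0|,1)$ for all $\beta\in\R^k$. In particular,
\[
\sqrt n\,(\hat\beta_n-\beta_0)=O_p(1).
\]
\item[(ii)] {\rm[Finite sample bound]} Let $u_1<u_2$ satisfy $q=F_0(u_2)-F_0(u_1)>0$, and let $\kappa,\lambda,\eta>0$. Let $\nu$ be a probability measure with $\nu\{x:|e'x+a|\ge\lambda\}\ge\lambda$ for all $|e|=1$ and $a\in\R$. Suppose that the law of $(U,X)$ is at least $\kappa$ times the product of Lebesgue measure on $[u_1-\eta,u_2+\eta]$ and $\nu$. Then, for $n\ge4$,
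\[
\E\min\bigl(\lambda|\hat\beta_n-\beta_0|,\eta\bigr)\le\frac{C}{\kappa\lambda q}\sqrt{\frac kn}.
\]
\end{enumerate}
\end{theorem}

The hypotheses of (i) follow from those of the asymptotic normality statement in Theorem 4.1 of \cite{GH}. Some condition of this kind is needed, since zero information rules out regular $\sqrt n$-consistent estimation \cite{Chamberlain}. Part (ii) also covers discrete and singular error distributions.

\section{Discussion}\label{sec:disc}

The results of \cite{Sherman,GH} showed that the parametric rate can be reached in this model without smoothing. Theorems \ref{th:main} and \ref{th:euclid} show that it can be reached without smoothness. In profile total variation it holds uniformly over the whole model, although the law of the observations can itself not be estimated at this rate.

The results are about rates. We obtain no limit distribution and make no claim of efficiency. Both estimates search through as many as $n^{2k}$ rankings, and we have not tried to make the constant $A$ in \eqref{elim} small. For smooth models the score estimates of \cite{GH} remain the practical choice. We also leave open whether the logarithm can be removed from the oracle inequality of Theorem \ref{th:simple}.

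\section{Appendix}\label{sec:app}

We use the following standard facts.
\begin{itemize}
\item[(F1)] (Haussler \cite{Haussler}.) Let $\nu$ be a probability measure and $0<\eta\le1$. A class of sets of VC dimension at most $k$ can be split into at most $(C/\eta)^k$ parts, such that $\nu(S\sd S')\le\eta$ for $S,S'$ in the same part.
\item[(F2)] For $n$ independent observations and a class of VC dimension at most $k$, the empirical measure is uniformly within $C\sqrt{(k+y)/n}$ of its expectation, with probability at least $1-e^{-y}$. This follows from symmetrization, chaining with (F1) and the bounded differences inequality \cite{DL,VW}. These steps do not require identical distributions.
\item[(F3)] (Hoeffding.) For $\xi$ as in Proposition \ref{prop:key} and fixed $a\in\R^n$, we have $\PP\{|\langle a,\xi\rangle|>\|a\|_2\sqrt{y/(2n)}\}\le2e^{-y}$.
\item[(F4)] (Hardy and Littlewood \cite{HL}.) The maximal function $v^*(r)=\sup_{L\ge0}(2L+1)^{-1}\sum_{|s-r|\le L}|v(s)|$ defines a bounded operator on $\ell_{4/3}(\mathbb Z)$.
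\end{itemize}

\subsection{Proofs of Lemma \ref{lem:transfer} and Theorem \ref{th:simple}}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
For $i<j$ we have $\sigma_\beta(i)<\sigma_\beta(j)$ if and only if $(T_j-T_i)-\beta'(X_j-X_i)\ge0$. The nonnegativity sets of a $k$-dimensional affine space of functions have VC dimension at most $k$ \cite{WD}. By Sauer's lemma there are at most $\{\binom n2+1\}^k\le n^{2k}$ rankings. This proves (i).

For (ii), regard $(Z_i,i)$ as the $i$th observation. For $b\in[-\infty,\infty]$ and $0\le m\le n$ let
\[
B_{\beta,b,m}=\{(z,i):u_\beta(z)>b\}\cup\{(z,i):u_\beta(z)\ge b,\ i>m\}.
\]
The sets $\{p>\theta\}\sd B_{\beta,b,m}$ are a fixed Boolean combination of two half-spaces and of members of two nested families. By Sauer's lemma they have VC dimension at most $Ck$. Let $\Gamma$ be the largest deviation of their empirical measure from its expectation. By (F2), it suffices to show that $|\dist(\bp,M_{\sigma_\beta})-d(\beta)|\le\Gamma$ for all $\beta$.

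If $F$ is nondecreasing, the vector $(F(u_\beta(Z_i)))_i$ lies in $M_{\sigma_\beta}$. Each set $\{F(u_\beta)>\theta\}$ is of the form $B_{\beta,b,0}$ or $B_{\beta,b,n}$. Integrating over $\theta\in[0,1]$ and minimizing over $F$ gives $\dist(\bp,M_{\sigma_\beta})\le d(\beta)+\Gamma$.

Conversely, for each $\theta$ take an upper set of $\sigma_\beta$ closest to $\{i:p(Z_i)>\theta\}$. It is the trace on the sample of a set $B_\theta=B_{\beta,b_\theta,m_\theta}$, which we can take piecewise constant in $\theta$. The function
\[
F(u)=\int_0^1\Bigl[1_{\{u>b_\theta\}}+\bigl(1-m_\theta/n\bigr)1_{\{u=b_\theta\}}\Bigr]\,d\theta
\]
is nondecreasing with values in $[0,1]$. By the triangle inequality and Lemma \ref{lem:linear}(i),
\[
d(\beta)\le\int_0^1\frac1n\sum_{i=1}^n\int\bigl|1_{\{p(z)>\theta\}}-1_{B_\theta}(z,i)\bigr|\,dG(z)\,d\theta\le\dist(\bp,M_{\sigma_\beta})+\Gamma.\qedhere
\]
\end{proof}

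\begin{proof}[Proof of Theorem \ref{th:simple}]
Write $d_n(\sigma)=\dist(\bp,M_\sigma)$, and let $v\in M_\tau$ be closest to $\bp$. By Lemma \ref{lem:linear}(ii),
\[
d_n(\sigma)\ge\langle a(\sigma,\tau),\bp\rangle\ge\dist(v,M_\sigma)-d_n(\tau)\ge d_n(\sigma)-2d_n(\tau).
\]
Given the $Z_i$, there are at most $n^{4k}$ vectors $a(\sigma_\beta,\sigma_\gamma)$. By (F3), with probability at least $1-e^{-y}$ all of them satisfy $|\langle a,\bD-\bp\rangle|\le C\sqrt{(k\log n+y)/n}$. Together with Lemma \ref{lem:transfer}(ii), this gives (i). Part (iii) is immediate from (i), and (ii) follows from
\[
d(\tilde\beta_n)\le\min_\beta D_n(\beta)+2d_*+r_n\le3d_*+2r_n.\qedhere
\]
\end{proof}

\subsection{Construction of the weights}

Fix a set $\Sigma$ of dimension at most $k$. For two rankings and $0\le r\le n$ define
\[
N_{\sigma\pi}(r)=\tfrac12|V_r^\sigma\sd V_r^\pi|=\#\{i:\pi(i)\le r<\sigma(i)\}.
\]
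For fixed $r$, this is symmetric in $(\sigma,\pi)$ and satisfies the triangle inequality. As a function of $r$ it is 1-Lipschitz.

Fix $\sigma_*\in\Sigma$. Let $h$ maximize $\sum_{r=1}^n\log h(r)$ over the convex hull of the functions $1+N_{\sigma_*\sigma}$, $\sigma\in\Sigma$. This device is the log-optimal portfolio; see \cite{BC}. The function $h$ is 1-Lipschitz and $h\ge1$. The derivative of the criterion in the direction from $h$ towards $1+N_{\sigma_*\sigma}$ is nonpositive, which means that $\sum_{r=1}^n\{1+N_{\sigma_*\sigma}(r)\}/h(r)\le n$. Hence
\begin{equation}\label{kelly}
\sum_{r=1}^n\frac{1+N_{\sigma\pi}(r)}{h(r)}\le2n\qquad\text{for all }\sigma,\pi\in\Sigma.
\end{equation}

\begin{lemma}\label{lem:move}
For all $\sigma,\pi\in\Sigma$ and $u\ge1$,
\[
\#\{i:|\sigma(i)-\pi(i)|>u\,h(\pi(i))\}\le8nu^{-1/3}.
\]
\end{lemma}

\begin{proof}
Write $N=N_{\sigma\pi}$. For $t\ge1$ let $S=\{i:\sigma(i)-\pi(i)>t\{1+N(\pi(i))\}\}$. Then
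\[
|S|=\sum_{s=1}^{n-1}\ \sum_{i\in S:\ \pi(i)\le s<\sigma(i)}\frac1{\sigma(i)-\pi(i)}.
\]
Fix $s$, and list the indices of the inner sum as $i_1,\dots,i_M$, with $\pi(i_1)<\dots<\pi(i_M)\le s$. Each of $i_1,\dots,i_m$ is counted by $N(\pi(i_m))$, so $\sigma(i_m)-\pi(i_m)\ge tm$. Also $\sigma(i_m)-\pi(i_m)\ge M-m+1$. Since $\max(m,M-m+1)\ge M/2$, we get $\sigma(i_m)-\pi(i_m)\ge\sqrt{tmM/2}$. The inner sum is therefore at most $2\sqrt{2/t}$, and $|S|\le3nt^{-1/2}$.

The same argument applies to observations that move down, because $N(r-1)\le1+N(r)$. Taking $t=u^{2/3}$, at most $6nu^{-1/3}$ observations satisfy $|\sigma(i)-\pi(i)|>u^{2/3}\{1+N(\pi(i))\}$. By \eqref{kelly}, at most $2nu^{-1/3}$ ranks satisfy $1+N(r)>u^{1/3}h(r)$. Adding the two counts proves the lemma.
\end{proof}

Call a pair $i,j$ \emph{discordant} for $(\sigma,\tau)$ if $\sigma$ and $\tau$ order it differently, and let $\chi_{ij}(\sigma,\tau)$ be the indicator of this. For $\pi\in\Sigma$, an integer $l\ge1$ and $i\ne j$, define
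\[
w_{ij}^{\pi,l}=\frac1{|\pi(i)-\pi(j)|+2^{-l}\max\{h(\pi(i)),h(\pi(j))\}},\qquad
\dis_i^{\pi,l}(\sigma,\tau)=\sum_{j\ne i}w_{ij}^{\pi,l}\chi_{ij}(\sigma,\tau).
\]
Each $\dis_i^{\pi,l}$ is a pseudometric on rankings. We write $\dis^{\pi,l}(\sigma,\tau)$ for the vector with these coordinates.

\begin{lemma}\label{lem:moment}
For all $\pi,\sigma,\tau\in\Sigma$ and $l\ge1$, we have $\|\dis^{\pi,l}(\sigma,\tau)\|_4\le Cl$.
\end{lemma}

\begin{proof}
By the triangle inequality we may assume $\tau=\pi$. Put $x_i=|\sigma(i)-\pi(i)|$, and for $s\in\mathbb Z$ let
\[
K_i(s)=\frac{1_{\{1\le|s|\le2x_i\}}}{|s|+2^{-l}h(\pi(i))},\qquad
\Lambda_i=\sum_sK_i(s)\le2\log\Bigl(1+\frac{2^{l+1}x_i}{h(\pi(i))}\Bigr).
\]
By Lemma \ref{lem:move}, the positive part of $\log\{x_i/h(\pi(i))\}$ has an exponential tail under the uniform distribution on $i$. So $\|\Lambda\|_4\le Cl$.

A discordant pair satisfies $|\pi(i)-\pi(j)|\le x_i+x_j\le2\max(x_i,x_j)$. Hence
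\[
\dis_i^{\pi,l}(\sigma,\pi)\le\Lambda_i+\Lambda_i',\qquad \Lambda_i'=\sum_jK_j(\pi(i)-\pi(j)).
\]
Each $K_j$ is a nonnegative combination of the indicators $1_{\{1\le|s|\le L\}}$. Let $v\ge0$ be a function on $\mathbb Z$ vanishing outside $\{1,\dots,n\}$. By H\"older's inequality and (F4),
\[
\frac1n\sum_iv(\pi(i))\Lambda_i'\le\frac3{2n}\sum_j\Lambda_j\,v^*(\pi(j))\le C\|\Lambda\|_4\|v\|_{4/3}.
\]
By duality, $\|\Lambda'\|_4\le C\|\Lambda\|_4$.
\end{proof}

\begin{lemma}\label{lem:part}
For each integer $m\ge1$ there is a partition $\mathcal P_m$ of $\Sigma$ into at most $2^{Ckm}$ classes with the following property. If $\sigma$ and $\tau$ are in the same class, then
\[
\|\dis^{\pi,l}(\sigma,\tau)\|_1\le2^{-m}\qquad\text{for all }\pi\in\Sigma\text{ and }1\le l\le m.
\]
\end{lemma}

\begin{proof}
Let $u\ge1$ and $\eta\in(0,1]$ be chosen below, and put $h_i=h(\sigma_*(i))$. Define a probability measure $\nu$ on pairs by drawing $i$ uniformly, and then $j$ uniformly from $\{j:|\sigma_*(j)-\sigma_*(i)|\le2uh_i\}$. Each such pair has mass at least $1/(5nuh_i)$. By (F1) there is a partition into at most $(C/\eta)^k$ classes such that $\int\chi(\sigma,\tau)\,d\nu\le\eta$ within each class.

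Take $\sigma,\tau$ in one class, $\pi\in\Sigma$ and $l\le m$. Let $E$ be the set of $i$ for which at least one of the inequalities
\[
|\sigma(i)-\sigma_*(i)|\le uh_i,\qquad|\tau(i)-\sigma_*(i)|\le uh_i,\qquad|\sigma_*(i)-\pi(i)|\le u\,h(\pi(i))
\]
fails. By Lemma \ref{lem:move}, $|E|\le24nu^{-1/3}$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:moment}, the pairs that meet $E$ contribute at most
\[
\frac2n\sum_{i\in E}\dis_i^{\pi,l}(\sigma,\tau)\le Cmu^{-1/6}
\]
to $\|\dis^{\pi,l}(\sigma,\tau)\|_1$.

Now let $i,j\notin E$ be discordant for $(\sigma,\tau)$, labelled so that $h_i\ge h_j$. The pair is discordant for $(\sigma_*,\sigma)$ or for $(\sigma_*,\tau)$, so $|\sigma_*(i)-\sigma_*(j)|\le2uh_i$. Since $h$ is 1-Lipschitz, $h_i\le(1+u)h(\pi(i))\le 2u\,h(\pi(i))$. Therefore
\[
w_{ij}^{\pi,l}\le\frac{2^l}{h(\pi(i))}\le\frac{2^{m+1}u}{h_i}\le10\cdot2^mu^2n\,\nu\{(i,j)\}.
\]
These pairs contribute at most $20\cdot2^mu^2\eta$. Choose $u=(C_14^m)^6$ with a large universal $C_1$, and $\eta=4^{-m}/(40u^2)$. Then both contributions are at most $2^{-m-1}$, and $\log(1/\eta)\le Cm$.
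\end{proof}

Choose a representative in every class of every $\mathcal P_l$. From now on, for an integer $l$, $\sigma_l$ denotes the representative of the class of $\sigma$ in $\mathcal P_l$. Thus
\begin{equation}\label{approx}
\|\dis^{\sigma_l,l}(\sigma,\sigma_l)\|_1\le2^{-l}.
\end{equation}
Since $w_{ij}^{\pi,l}\ge1/(2n)$, the classes are singletons, and $\sigma_l=\sigma$, as soon as $2^l>n^2$. Define
\[
\alpha_i^1(\sigma)=1,\qquad\alpha_i^{l}(\sigma)=\min\bigl\{1,\ \dis_i^{\sigma_{l-1},l-1}(\sigma,\sigma_{l-1})\bigr\},\quad l\ge2.
\]
The weights of Proposition \ref{prop:key} are
\begin{equation}\label{W}
W_{ij}^\sigma=\sum_{l\ge1}\bigl\{\alpha_i^l(\sigma)+\alpha_j^l(\sigma)\bigr\}\,w_{ij}^{\sigma_l,l}.
\end{equation}
Only finitely many terms of this sum are nonzero.

\subsection{Proof of Proposition \ref{prop:key}}

Define the 2-Lipschitz function $H_\sigma=h+\sum_{l\ge1}2^{-l}N_{\sigma\sigma_l}$.

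\begin{lemma}\label{lem:dom}
For all $\sigma\in\Sigma$ and $i\ne j$,
\[
W_{ij}^\sigma\ge\frac1{216\,\{|\sigma(i)-\sigma(j)|+H_\sigma(\sigma(i))\}}.
\]
\end{lemma}

\begin{proof}
Call an observation $i$ \emph{$l$-good} if $\dis_i^{\sigma_l,l}(\sigma,\sigma_l)\le1/12$. Let $l$ be the first level at which $i$ and $j$ are both good. It exists because $\sigma_l=\sigma$ for large $l$. Either $l=1$ or one of $i,j$ is not $(l-1)$-good, so $\alpha_i^l+\alpha_j^l\ge1/12$. Writing $\pi=\sigma_l$, we obtain $W_{ij}^\sigma\ge w_{ij}^{\pi,l}/12$.

Put $b_i=2^{-l}h(\pi(i))$. If $L\ge b_i$ and $1\le|\pi(i')-\pi(i)|\le L$, then $w_{ii'}^{\pi,l}\ge1/(3L)$. As $i$ is good, it follows that
\begin{equation}\label{good}
\#\{i':|\pi(i')-\pi(i)|\le L,\ \chi_{ii'}(\sigma,\pi)=1\}\le L/4\qquad\text{for all }L\ge b_i.
\end{equation}
The same holds for $j$. We draw two conclusions.

First let $L=|\sigma(i)-\pi(i)|$, and suppose $L\ge b_i$. If $\sigma(i)>\pi(i)$, there are $L$ observations $i'$ with $\pi(i)<\pi(i')\le\sigma(i)$. By \eqref{good}, at least $3L/4$ of them have $\sigma(i')>\sigma(i)$. If $\sigma(i)<\pi(i)$, there are $L$ observations with $\sigma(i)<\pi(i')\le\pi(i)$, and at least $3L/4$ of them have $\sigma(i')\le\sigma(i)$. In both cases $N_{\sigma\pi}(\sigma(i))\ge3L/4$. So, whether or not $L\ge b_i$, we have $L\le h(\pi(i))/2+2N_{\sigma\pi}(\sigma(i))$. Together with $h(\pi(i))\le h(\sigma(i))+L$, this gives
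\begin{equation}\label{band}
b_i\le2^{-l}\bigl\{2h(\sigma(i))+4N_{\sigma\pi}(\sigma(i))\bigr\}\le4H_\sigma(\sigma(i)).
\end{equation}
Likewise $b_j\le4H_\sigma(\sigma(j))$.

Next let $L=|\pi(i)-\pi(j)|$, $D=|\sigma(i)-\sigma(j)|$ and $b=\max(b_i,b_j)$, and suppose $L\ge b$. There are $L-1$ observations between $i$ and $j$ in the order $\pi$. By \eqref{good}, at most $L/2$ of them are discordant with $i$ or with $j$. The others also lie between $i$ and $j$ in the order $\sigma$, so $D\ge L/2$. Thus $L\le\max(2D,b)$ in all cases. By \eqref{band}, $b\le4H_\sigma(\sigma(i))+8D$. Hence
\[
1/w_{ij}^{\pi,l}=L+b\le2D+2b\le18D+8H_\sigma(\sigma(i)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}, Part 1 (Signal)]
If $\tau(i)<\tau(j)$, then $v_i\le v_j$. So all terms of $\psi(\tau,\sigma;v)$ are nonpositive. For the same reason, with $S_\theta=\{i:v_i>\theta\}$,
\[
n\,\psi(\sigma,\tau;v)=\sum_{\sigma(i)<\sigma(j)}W_{ij}^\sigma(v_i-v_j)_+=\int_0^1Q(\theta)\,d\theta,\qquad
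Q(\theta)=\sum_{\substack{i\in S_\theta,\ j\notin S_\theta\\ \sigma(i)<\sigma(j)}}W_{ij}^\sigma .
\]

Fix $\theta$. Put $s=s_\theta=n-|S_\theta|$, so that $S_\theta=V_s^\tau$. Let $\rho=\rho_\sigma(S_\theta)=|S_\theta\sd V_r^\sigma|$, where $r$ is optimal. Comparing cardinalities gives $|r-s|\le\rho$. At least $\rho/2$ observations lie in $S_\theta\setminus V_r^\sigma$, or at least $\rho/2$ lie in $V_r^\sigma\setminus S_\theta$. We treat the first case; the second is symmetric.

Let $i\in S_\theta\setminus V_r^\sigma$ and $L=r-\sigma(i)+1$. Of the $L$ observations with $\sigma$-ranks $\sigma(i),\dots,r$, at least $L/2$ are outside $S_\theta$, since otherwise $V_{r-L}^\sigma$ would be closer to $S_\theta$. Moreover $H_\sigma(\sigma(i))\le H_\sigma(s)+2L+2\rho$. By Lemma \ref{lem:dom}, the terms of $Q(\theta)$ with this $i$ add up to at least $cL/\{L+\rho+H_\sigma(s)\}$. This bound increases with $L$, and different $i$ have different $L$. So
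\begin{equation}\label{Q}
Q(\theta)\ge\sum_{L=1}^{\lceil\rho/2\rceil}\frac{cL}{L+\rho+H_\sigma(s)}\ge\frac{c'\rho^2}{\rho+H_\sigma(s)}
\end{equation}
for a universal $c'>0$.

For any $\pi\in\Sigma$, the same comparison of cardinalities gives $|S_\theta\sd V_s^\pi|\le2\rho_\pi(S_\theta)$, that is, $N_{\tau\pi}(s_\theta)\le\rho_\pi(S_\theta)$. By Lemma \ref{lem:linear}(i) and the triangle inequality,
\[
\int_0^1N_{\pi\pi'}(s_\theta)\,d\theta\le2nR\qquad\text{for all }\pi,\pi'\in\Sigma.
\]
Both $h-1$ and $H_\sigma-h$ are convex combinations of functions $N_{\pi\pi'}$. Therefore $\int_0^1H_\sigma(s_\theta)\,d\theta\le1+4nR$. Also $\int_0^1\rho_\sigma(S_\theta)\,d\theta=n\dist(v,M_\sigma)\le nR$. Integrating \eqref{Q} and using the Cauchy--Schwarz inequality, we get
\[
n\,\psi(\sigma,\tau;v)\ge\frac{c'n^2\dist(v,M_\sigma)^2}{1+5nR}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}, Part 2 (Noise)]
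Put $s_{ij}(\sigma,\tau)=1_{\{\tau(i)>\tau(j)\}}-1_{\{\sigma(i)>\sigma(j)\}}$, so that $|s_{ij}|=\chi_{ij}$. By \eqref{psi} and \eqref{W},
\[
\psi(\sigma,\tau;\xi)=\sum_{l\ge1}\langle a^l(\sigma,\tau),\xi\rangle,\qquad
a_i^l(\sigma,\tau)=\sum_{j\ne i}\{\alpha_i^l(\sigma)+\alpha_j^l(\sigma)\}\,w_{ij}^{\sigma_l,l}\,s_{ij}(\sigma,\tau).
\]
Since $0\le\alpha_i^l\le1$, Lemma \ref{lem:moment} gives $\|a^l\|_4\le Cl$, and \eqref{approx} gives $\|\alpha^l\|_2^2\le2^{1-l}$. By the symmetry of the weights,
\[
\|a^l(\sigma,\tau)\|_1\le2\langle\alpha^l(\sigma),\dis^{\sigma_l,l}(\sigma,\tau)\rangle\le Cl\,2^{-l/2}.
\]
The interpolation inequality $\|v\|_2\le\|v\|_1^{1/3}\|v\|_4^{2/3}$ now yields
\begin{equation}\label{size}
\|a^l(\sigma,\tau)\|_2\le Cl\,2^{-l/6}.
\end{equation}

Let $m\ge l$. Call $(\sigma,\tau)$ and $(\sigma',\tau')$ \emph{$(l,m)$-equivalent} if $\sigma,\sigma'$ share their classes in $\mathcal P_{l-1}$, $\mathcal P_l$ and $\mathcal P_m$, and $\tau,\tau'$ share their class in $\mathcal P_m$. Here $\mathcal P_0=\{\Sigma\}$. There are at most $2^{Ckm}$ equivalence classes. For equivalent pairs, $\sigma_l=\sigma'_l$. If $l\ge2$, also $\sigma_{l-1}=\sigma'_{l-1}$, and
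\[
|\alpha_i^l(\sigma)-\alpha_i^l(\sigma')|\le\min\{1,\dis_i^{\sigma_{l-1},l-1}(\sigma,\sigma')\}.
\]
So $\|\alpha^l(\sigma)-\alpha^l(\sigma')\|_2^2\le2^{-m}$ by Lemma \ref{lem:part}; for $l=1$ this is trivial. Further, $|s_{ij}(\sigma,\tau)-s_{ij}(\sigma',\tau')|\le\chi_{ij}(\sigma,\sigma')+\chi_{ij}(\tau,\tau')$. Writing $\dis=\dis^{\sigma_l,l}$, we obtain
\begin{align*}
\|a^l(\sigma,\tau)-a^l(\sigma',\tau')\|_1
&\le2\|\alpha^l(\sigma)-\alpha^l(\sigma')\|_2\|\dis(\sigma,\tau)\|_2+2\|\dis(\sigma,\sigma')\|_1+2\|\dis(\tau,\tau')\|_1\\
&\le Cl\,2^{-m/2}.
\end{align*}
Interpolating again gives
\begin{equation}\label{osc}
\|a^l(\sigma,\tau)-a^l(\sigma',\tau')\|_2\le Cl\,2^{-m/6}.
\end{equation}

Let $a^{l,m}(\sigma,\tau)$ be the value of $a^l$ at a fixed member of the $(l,m)$-class of $(\sigma,\tau)$, and put $a^{l,l-1}=0$. For large $m$ we have $a^{l,m}=a^l$, so
\[
\psi(\sigma,\tau;\xi)=\sum_{m\ge1}\sum_{l=1}^m\bigl\langle a^{l,m}(\sigma,\tau)-a^{l,m-1}(\sigma,\tau),\,\xi\bigr\rangle .
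\]
The increment with indices $(l,m)$ takes at most $2^{Ckm}$ values as $(\sigma,\tau)$ varies. By \eqref{size} and \eqref{osc}, its $\|\cdot\|_2$-norm is at most $Cm2^{-m/6}$. Apply (F3) to each of these values, with $C_2km+y$ in place of $y$. For a large universal $C_2$, the failure probabilities add up to at most $e^{-y}$. Outside the failure events,
\[
\max_{\sigma,\tau\in\Sigma}|\psi(\sigma,\tau;\xi)|\le C\sum_{m\ge1}m^22^{-m/6}\sqrt{\frac{km+y}n}\le C\sqrt{\frac{k+y}n}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

\begin{proof}[Parts {\rm(i)} and {\rm(ii)}]
Put $\delta=\sqrt{k/n}$ and $R_m=\sup_{\beta\in\Theta_m}d(\beta)$. Since $n_m\ge n2^{-m-1}$, we have $1/n_m\le\delta_m\le2^{m+1}\delta$.

Condition on the earlier batches and on the $Z_i$ of batch $m$. Then the set $\Sigma$ of step $m$ is fixed and has dimension at most $k$. The variables $\xi_i=\Delta_i-p(Z_i)$ of this batch are independent and centered. Let $\Omega_m$ be the event that the bounds of Lemma \ref{lem:transfer}(ii) and Proposition \ref{prop:key}(ii) both hold for batch $m$, with $y=k2^m$. Then $\PP(\Omega_m^c)\le2e^{-k2^m}$.

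Suppose that $\beta_0\in\Theta_{m+1}$ and that $\Omega_m$ occurs. Then $\tau=\sigma_{\beta_0}$ belongs to $\Sigma$, and $\bp\in M_\tau$. By Proposition \ref{prop:key}, $\psi(\tau,\sigma;\bD)\le A\delta_m$ for all $\sigma\in\Sigma$. So the set \eqref{elim} contains $\beta_0$, and in particular is not empty. Every $\beta\in\Theta_m$ satisfies $\psi(\sigma_\beta,\tau;\bp)\le2A\delta_m$. The quantity $R$ of the proposition is at most $R_{m+1}+C\delta_m$, so
\[
\dist(\bp,M_{\sigma_\beta})^2\le2A^2\delta_m\,(R_{m+1}+C\delta_m+1/n_m).
\]
Using Lemma \ref{lem:transfer}(ii) once more, we find for a universal $C_3$ that
\[
R_m\le C\sqrt{\delta_mR_{m+1}}+C\delta_m\le\tfrac14R_{m+1}+C_32^m\delta .
\]

Let $B=\max(1,2C_3)$. We have $R_{J+1}\le1\le B2^{J+1}\delta$. By downward induction, $\beta_0\in\Theta_m$ and $R_m\le B2^m\delta$ on $\Omega_J\cap\dots\cap\Omega_m$. Whatever happens at later steps, $\hat\beta_n\in\Theta_m$. Hence, for $1\le m\le J$,
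\[
\PP\{d(\hat\beta_n)>B2^m\delta\}\le\sum_{m'\ge m}2e^{-k2^{m'}}\le3e^{-k2^m}.
\]
For $m>J$ the probability is zero, since $d\le1$. Given $y\ge1$, choose $m\ge1$ with $y\le2^m\le2y$. This proves (i), and (ii) follows by integration.
\end{proof}

\begin{proof}[Part {\rm(iii)}]
We use Assouad's argument. Let $G$ be uniform on the $2k$ points $(0,\pm e_j)$, where $e_1,\dots,e_k$ is the standard basis. Put $\eta=\frac18\sqrt{k/n}$, take $F_0$ with $F_0(\pm1)=\frac12\pm\eta$, and let $\beta_0=\omega\in\{-1,1\}^k$. If $\beta_j\omega_j\le0$, then any nondecreasing function of $u_\beta$ has absolute errors at the two points $(0,\pm e_j)$ that add up to at least $2\eta$. So
\[
d(\beta)\ge\frac\eta k\,\#\{j:\beta_j\omega_j\le0\}.
\]
If $\omega$ and $\omega'$ differ in one coordinate, the Kullback--Leibler divergence between the laws of the sample is
\[
\frac nk\,2\eta\log\frac{1+2\eta}{1-2\eta}\le\frac{16n\eta^2}k=\frac14.
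\]
By Pinsker's inequality their total variation distance is at most $\frac12$. Under the uniform prior on $\omega$, each event $\{\bar\beta_{n,j}\,\omega_j\le0\}$ therefore has probability at least $\frac14$. The average risk is at least $\eta/4$.
\end{proof}

\subsection{Proof of Theorem \ref{th:euclid}}

An \emph{upper half-line} is a set $(b,\infty)$ or $[b,\infty)$. We include $\R$ and $\emptyset$, with endpoints $-\infty$ and $+\infty$. Writing the integral in \eqref{loss} in terms of level sets gives, for every nondecreasing $F:\R\to[0,1]$,
\begin{equation}\label{levels}
\int|p-F(u_\beta)|\,dG=\int_0^1\PP\bigl(\{F_0(U)>\theta\}\sd\{F(u_\beta(Z))>\theta\}\bigr)\,d\theta.
\end{equation}
The sets $\{F_0>\theta\}$ and $\{F>\theta\}$ are upper half-lines.

\begin{proof}[Part {\rm(i)}]
Let $\phi_\beta(b)=\inf_V\PP(\{U>b\}\sd\{u_\beta(Z)\in V\})$, where $V$ ranges over the upper half-lines. This function is continuous in $b$. If $\theta$ is uniform on $(0,1)$, the endpoint of $\{F_0>\theta\}$ has distribution function $F_0$. Since $U$ has no atoms, \eqref{levels} gives
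\[
d(\beta)\ge\int\phi_\beta\,dF_0\ge\underline d(\beta):=\int\phi_\beta(b)f_0(b)\,db .
\]

We first show that $\underline d$ is nondecreasing along rays from $\beta_0$. Let $\beta=(1-t)\beta_0+t\gamma$ with $0<t<1$, so that $u_\beta(Z)=(1-t)U+tu_\gamma(Z)$. If $V$ has endpoint $b'$, put $b_t=(1-t)b+tb'$. Up to a null set, the event $\{u_\beta(Z)>b_t\}$ lies between the intersection and the union of $\{U>b\}$ and $\{u_\gamma(Z)\in V\}$. Hence $\phi_\beta\le\phi_\gamma$.

By compactness of the unit sphere, it now suffices to prove the following. If $\beta_m=\beta_0+t_me_m$, with $t_m\downarrow0$ and unit vectors $e_m\to e$, then $\liminf_m\underline d(\beta_m)/t_m>0$.

Let $\nu_u$ be the conditional law of $X$ given $U=u$. Almost every $b$ is a Lebesgue point of $g$ and of $u\mapsto g(u)\int\varphi\,d\nu_u$, simultaneously for all $\varphi$ in a countable dense subset of $C_0(\R^k)$. For such $b$, the measures
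\[
\mu_m=t_m^{-1}\,\PP\bigl\{((U-b)/t_m,\,X)\in\cdot\,\bigr\}
\]
converge vaguely to $\mu(ds,dx)=g(b)\,ds\,\nu_b(dx)$. Fix such a $b$ with $g(b)>0$. Choose half-lines that attain $\phi_{\beta_m}(b)$ up to $t_m^2$, and write their endpoints as $b+t_ma_m$. Pass to a subsequence along which $\phi_{\beta_m}(b)/t_m$ tends to its lower limit and $a_m\to a\in[-\infty,\infty]$.

In the coordinates $(s,x)$, the symmetric difference defining $\phi_{\beta_m}(b)$ contains all points with $s$ strictly between $0$ and $a_m+e_m'x$. So it eventually contains any given compact subset of the open set
\[
O=\{(s,x): s\text{ lies strictly between }0\text{ and }a+e'x\}.
\]
By vague convergence,
\[
\liminf_m\frac{\phi_{\beta_m}(b)}{t_m}\ge\mu(O)\ge g(b)\inf_{a\in\R}\int|a+e'x|\,d\nu_b(x).
\]
The right side is positive unless $e'x$ is $\nu_b$-almost surely constant. Since $I(e)>0$, it is positive on a subset of $\{f_0g>0\}$ of positive Lebesgue measure. Fatou's lemma gives $\liminf_m\underline d(\beta_m)/t_m>0$. This proves the lower bound for $d$, and the last statement follows from Theorem \ref{th:main}(ii).
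\end{proof}

\begin{proof}[Part {\rm(ii)}]
Let $F_0(u_1)\le\theta<F_0(u_2)$. Then the endpoint $b$ of $\{F_0>\theta\}$ lies in $[u_1,u_2]$. Let $b'$ be the endpoint of $\{F>\theta\}$. The two events in \eqref{levels} differ whenever $U$ lies strictly between $b$ and $b'+(\beta-\beta_0)'X$. The probability of this is at least
\[
\kappa\int\min\bigl\{|b'-b+(\beta-\beta_0)'x|,\ \eta\bigr\}\,d\nu(x)\ge\kappa\lambda\min(\lambda|\beta-\beta_0|,\eta).
\]
Integrating over $\theta$ gives $d(\beta)\ge\kappa\lambda q\min(\lambda|\beta-\beta_0|,\eta)$. Now apply Theorem \ref{th:main}(ii).
\end{proof}

\end{document}
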